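# Lower Bounds for Marginal-Contribution Policy Gradients in Voting Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs to reduce the gradient noise of the agents in a voting team. A contribution signal subtracts from the team's reward a baseline that does not read the agent's own output, and a good baseline makes every agent's update less noisy than shared reward does. Does the team then learn faster? We prove that it can learn more slowly, by a factor linear in the number $K$ of agents. In our example the variance-optimal baseline lowers each agent's noise by any chosen constant factor, yet every optimizer driven by it needs $\Omega(K)$ rollouts. Plain SGD with shared reward needs $O(1)$. The cause is that baselines make the agents' errors coincide, and no choice of baseline avoids this. For identical binary voters and any anonymous rule whose outcome is uncertain, scaling each agent's noise by a small factor $\kappa$ scales the team's noise along the gradient by $\Omega(1/\kappa)$. For majority vote the product of the two factors is at least $1/(2\pi)$, and this constant is sharp. The optimal trade-off is attained by retention baselines with Beta-distributed backgrounds, which run from the Shapley weights to leave-one-out.

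## 1 Introduction

In a multi-agent system, several policies produce outputs, a mechanism turns them into one answer, and that answer alone is rewarded. Ben-Gal and Tong [1] study the training signals obtained by subtracting a baseline that ignores the agent's own output. All such signals have the same expected gradient. Their Proposition 4 decomposes each agent's gradient variance, identifies the best baseline, and shows that the best attainable variance can only fall as the baseline reads more teammates. A step-size argument for one agent then connects lower variance to faster training.

A team, however, updates all its agents at once. In a vote, the outcome responds to the *sum* of their changes. Under shared reward each agent's update is almost pure noise, but the updates are orthogonal across agents, so the noise largely cancels in the sum. Under a leave-one-out baseline an agent moves only when its vote is pivotal, and whenever one voter is pivotal, so is everyone who cast the same vote. Per-agent variance does not see this difference.

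We show that the difference limits what any contribution signal can achieve. Our contributions are:

1. **A trade-off.** No baseline makes both the agents' noise and the team's noise small in an uncertain anonymous vote (Theorem 1). We also compute the exact frontier between the two (Proposition 1).
2. **The sharp constant.** For majority vote, the product of the two noises is at least $1/(2\pi)$. The frontier consists of averages of the retention values of [1] (Theorem 2).
3. **Training time.** There are systems in which the best baseline of [1] has noise ratio $\kappa\ll1$ and needs $\Theta(\kappa K)$ rollouts under the best possible optimizer, while shared reward needs $O(1)$ (Theorem 3).

**Roadmap.** Section 3 defines the two noises, Section 4 relates them, and Section 5 turns to training. Proofs are in the appendix.

## 2 Related Work

**Baselines and variance.** Optimal baselines for one policy are classical [2]. Difference rewards and COMA use teammates' actions in the baseline [3, 4], and the optimal baselines of [5, 6, 1] minimize each agent's variance. Spooner et al. [7] observe that optimal baselines become coupled when parameters are shared. Our agents have separate parameters, so the baselines of [5, 6, 1] do minimize the trace of the joint covariance. We show that this trace can rank signals in the wrong order, with a training-time gap linear in $K$.

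**When variance reduction does not help.** Chung et al. [8] show that a minimum-variance baseline can make natural policy gradient converge to a suboptimal arm. Their effect concerns one agent and a particular optimizer. Ours grows with the team and holds for every optimizer. Closest to our setting, Tang et al. [9] note that leave-one-out advantages for majority voting are sparse and argue informally that this makes the update noisy. Gao et al. [10] measure a variance 1.1–2.1 times that of RLOO for a difference reward on group objectives. We know of no earlier lower bound of this kind that covers all baselines.

**Techniques.** The leave-one-out update is a discrete derivative of the reward. Its continuous analogue, the pathwise gradient, can be noisier than the score-function gradient near a discontinuity [11]. Localized Malliavin weights interpolate between those two estimators [12], much as our frontier does. The proof of Theorem 1 adapts the chain-rule argument of Modica and Mortola for phase transitions [13]. Beta-weighted backgrounds were introduced for data valuation in [14].

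## 3 Agent Noise and Team Noise

**Notation.** Given a prompt $H$, each of $K\ge2$ agents independently casts a vote $A_i\in\{-1,1\}$, equal to $1$ with probability $p\in(0,1)$. The *tally* is $V=\sum_iA_i$. The mechanism is *anonymous*: the reward $G\in\{-1,1\}$ is a function of $(H,V)$. The objective is $J=\mathbb E[G]$. Each agent has its own scalar parameter, scaled so that its score is

$$\Psi_i=\frac{\mathbf 1\{A_i=1\}-p}{\sqrt{p(1-p)}}.$$

**Training signals.** Agent $i$ receives a square-integrable signal $X_i$ and updates along $u_i=\Psi_iX_i$. We call $(X_i)$ a *baseline signal* if

$$\mathbb E[X_i\mid H,A]=G-\beta_i(H,A_{-i})$$

for some functions $\beta_i$. Then $\mathbb E[u]=\nabla J$. This is the class of [1, Proposition 4(iii)], which contains every gradient-correct row of Table 1 there. The functions $\beta_i$ may be chosen with full knowledge of the system.

**Two noises.** By symmetry, $\nabla J$ is a multiple of $(1,\dots,1)$. Let $U=K^{-1/2}\sum_iu_i$ be the component of the joint update in that direction. The *agent noise* and the *team noise* are

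$$\kappa=\frac1K\sum_i\mathbb E[u_i^2],\qquad \rho=\mathbb E[U^2].$$

Shared reward, $X_i=G$, has $\kappa=\rho=1$. Both quantities are therefore ratios to shared reward, and $\kappa$ is the ratio used in [1]. Since $|\mathbb E U|\le1$, the variance of $U$ is at least $\rho-1$. Cauchy–Schwarz gives $\rho\le K\kappa$.

**Example: nine voters.** Let $p=1/2$ and $G=\operatorname{sign}V$. The best baseline of [1] is then the leave-one-out retention value $\mathbb E[G\mid A_{-i}]$. It gives $u_i=1$ when agent $i$ is pivotal and $u_i=0$ otherwise.

| Signal | $\kappa$ | $\rho$ | $\operatorname{Var}U$ |
|---|---|---|---|
| Shared reward | 1.00 | 1.00 | 0.33 |
| Best baseline of [1] | 0.27 | 1.37 | 0.69 |
| Shapley-weighted baseline (Theorem 2) | 0.50 | 0.67 | 0 |

The best baseline removes almost three quarters of each agent's noise and doubles the variance of the team's step.

For lower bounds it suffices to study one rollout and signals of the exact form $G-\beta_i$.

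**Lemma 1 (Reduction to one rollout).**

*(i) Replacing $X_i$ by $G-\beta_i$ increases neither $\kappa$ nor $\rho$.*

*(ii) Draw $m$ independent slates of votes for the prompt, and let $u_i=\frac1m\sum_s\Psi_{i,s}X_{i,s}$. Suppose that, given $H$ and all votes, $X_{i,s}$ has mean $G_s-B_{i,s}$, where $B_{i,s}$ does not depend on $A_{i,s}$. Then some one-rollout baseline signal has $\kappa\le\frac mK\sum_i\mathbb E[u_i^2]$ and $\rho\le m\,\mathbb E[U^2]$.*

Part (ii) covers the centred update used in the experiments of [1].

## 4 The Trade-off between the Two Noises

**Theorem 1 (Low agent noise forces high team noise).** *Let $p_*=\min\{p,1-p\}$. For every $K$, every anonymous mechanism and every baseline signal,*

$$\sqrt\kappa\,\bigl(1+\sqrt\rho\bigr)\ \ge\ \frac{p_*^{3/2}}{10}\;\mathbb E\bigl[\operatorname{Var}(G\mid H)\bigr].$$

Suppose $p_*$ and the reward variance are bounded below. Then $\rho=\Omega(1/\kappa)$ as $\kappa\to0$, uniformly in $K$. In particular, a signal that keeps the team noise at the level of shared reward can lower the agent noise by at most a constant factor.

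The reason is that a baseline with small $\kappa$ must stay close to $\pm1$. It must therefore cross quickly between these values as the tally changes. Where it is steep, agents with opposite votes receive different baselines, and the differences add up in $U$.

We next compute the exact frontier. Fix the prompt and expand

$$G=\sum_{R\subseteq[K]}f_{|R|}\Psi_R,\qquad \Psi_R=\prod_{i\in R}\Psi_i,\qquad W_d=\binom Kd f_d^2.$$

For $d\ge1$, $W_d$ is the reward variance due to interactions among exactly $d$ agents.

**Proposition 1 (The noise frontier).** *For every $\lambda>0$, the minimum over baseline signals is*

$$\min\,(\rho+\lambda\kappa)=\Bigl(1+\frac\lambda K\Bigr)\sum_{d=1}^K\frac{\lambda d}{\lambda+d-1}\,W_d. \tag{1}$$

*In particular, $\min(\kappa+\rho)=(1+1/K)\operatorname{Var}(G)$ for every anonymous mechanism.*

### 4.1 Majority Vote

For majority vote the minimizers are built from the retention values $q^{\rm ret}(S)=\mathbb E[G\mid A_S]$ of [1]. For $\lambda\ge0$, draw $t\in[0,1]$ with density $(\lambda+1)t^\lambda$. Put each agent other than $i$ in a background $S$ independently with probability $t$, and average over these draws:

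$$\beta_i^\lambda=\mathbb E_S\bigl[q^{\rm ret}(S)\bigr].$$

At $\lambda=0$ the background has the Shapley distribution. As $\lambda\to\infty$ it becomes the leave-one-out background.

**Theorem 2 (The sharp trade-off for majority).** *Let $K$ be odd, $p=1/2$ and $G=\operatorname{sign}V$.*

*(i) Every baseline signal satisfies*

$$\kappa\rho\ \ge\ \tfrac14\|\nabla J\|^2\ \ge\ \frac1{2\pi},$$

*and the infimum of $\kappa\rho$ tends to $1/(2\pi)$ as $K\to\infty$.*

*(ii) For every $\lambda>0$, the signal $G-\beta_i^\lambda$ minimizes $\rho+\lambda\kappa$.*

*(iii) For $\lambda=0$, this signal has $U=\|\nabla J\|$ on every rollout, and its agent noise tends to $(2\ln2)/\pi\approx0.44$.*

The largest background is thus best only when team noise is given no weight. For large $K$, the Shapley-weighted baseline improves on shared reward in both respects. By part (i), no signal that does so can have $\kappa<1/(2\pi)$.

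## 5 Training Time

We now show that team noise can decide how many rollouts training takes.

**The system.** Let $K\ge9$ be odd and $\gamma\in[0,1/2]$. Agent $i$ votes with mean $\tanh\theta_i$ on every prompt, so its score is $A_i-\tanh\theta_i$. Each rollout uses a fresh prompt, which specifies a decision rule $F$ on the odd integers:

- With probability $1-\gamma$ it is a *quorum prompt*: $F(v)=\operatorname{sign}(v-Q)$, where $Q$ is uniform on the even integers in $[-2r,2r]$ and $r=\lceil\sqrt K/2\rceil$.
- With probability $\gamma$ it is an *erratic prompt*: the values $F(v)$ are independent fair signs.

The mechanism deploys $F(V)$. The reward is $G=\sigma F(V)$, where the correct answer $\sigma\in\{-1,1\}$ is fixed and unknown. Training starts at $\theta=0$, where $J=0$. The supremum of $J$ is $J^\star=1-\gamma$.

**Leave-one-out learners.** Let $G_i^\pm$ be the reward with agent $i$'s vote set to $\pm1$, and let $D_i=(G_i^+-G_i^-)/2$. The following baselines are all averages of $G_i^+$ and $G_i^-$ whose weights depend at most on $\theta_i$:

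- the best baseline of [1, 5, 6];
- leave-one-out retention, which is COMA with an exact critic;
- removal, when the missing vote is replaced by a default vote or a coin.

Each therefore gives a signal that is a known multiple of $D_i$. At $\theta=0$ the best baseline gives $u_i=D_i$, with agent noise

$$\kappa_\star=\frac\gamma2+(1-\gamma)\,\mathbb P(V-A_i=Q)=\frac\gamma2+\Theta(K^{-1/2}).$$

A *leave-one-out learner* chooses the votes of each rollout by any adaptive randomized rule, observes $(D_1,\dots,D_K)$, and finally outputs policies. It is not shown the prompt or the raw reward. This includes every optimizer applied to the updates above, with any learning rates and any communication among agents.

**Theorem 3 (The best baseline can be linearly slower than shared reward).**

*(i) For every $\delta>0$ there are $\eta>0$, $T$ and $K_0$, depending only on $\delta$, with the following property. For all $K\ge K_0$, $\gamma$ and $\sigma$, running $T$ steps of shared-reward SGD,*

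$$\theta_i\leftarrow\theta_i+\eta\,G\,(A_i-\tanh\theta_i),$$

*gives $\mathbb E[J]\ge J^\star-\delta$.*

*(ii) For every leave-one-out learner using $T$ rollouts, there is a $\sigma$ for which*

$$\mathbb E[J]\le2\sqrt{\frac{T}{\kappa_\star K}}.$$

*(iii) Some leave-one-out learner attains $\mathbb E[J]\ge J^\star-\delta$ with $O(\kappa_\star K/\delta)$ rollouts.*

For example, take $\gamma=0.02$ and $K$ large. The best baseline makes every agent about 100 times less noisy than shared reward does. It needs $\Omega(K)$ rollouts to reach half the optimum, while shared reward needs a constant number. With $\gamma=0$ every rule is a monotone quorum vote. The best baseline then lowers agent noise by a factor of order $\sqrt K$ and slows training by a factor of the same order.

The rollout counts match the team noise. With probability of order $\kappa_\star$, about half the agents receive the same nonzero $D_i$ and the rest receive zero. The best baseline therefore has $\rho=\Theta(\kappa_\star K)$, the largest order that $\rho\le K\kappa$ permits, against $\rho=1$ for shared reward.

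Shared reward does not succeed by memorizing a winning vote. The proof shows that the average of $\tanh^2\theta_i$ stays $O(\eta)$, and $\eta$ can be taken arbitrarily small. As in Condorcet's jury theorem, the team becomes accurate while its members remain close to fair coins.

## 6 Conclusion

Per-agent variance guarantees for contribution signals cannot be extended, in general, to guarantees on a team's training time. In an uncertain anonymous vote, every baseline that removes most of the agents' noise increases the noise along the team's gradient. We found the exact frontier between the two and its sharp constant for majority vote. At the end of the frontier that per-agent variance selects, training can be slower by a factor linear in the team size.

**Limitations.** We treat binary votes and identical initial policies. The constants in Theorem 3(i) are not optimized, and the linear gap uses erratic prompts. Theorem 3(ii) concerns leave-one-out signals. It cannot hold for every low-noise signal, because an unrestricted optimizer could decode $G$ from an arbitrarily small admixture of shared reward. Our results do not contradict the experiments of [1], which train with score-based or uniform routers.

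## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 1

Part (i) is conditional Jensen, given $(H,A)$.

For part (ii), fix $H$. By the same argument we may assume $X_{i,s}=G_s-B_{i,s}$. Let $\beta_{i,s}$ be the conditional mean of $B_{i,s}$ given slate $s$. It does not depend on $A_{i,s}$. Put $u_i^{(s)}=\Psi_{i,s}(G_s-\beta_{i,s})$.

For $t\ne s$, the conditional mean of $\Psi_{i,t}(G_t-B_{i,t})$ given slate $s$ is the constant $\mathbb E[\Psi_{i,t}G_t]$. Hence, for any linear functional $\ell$,

$$\mathbb E[\ell(u)\mid\text{slate }s]=\ell(u^{(s)})/m+\text{constant}.$$

Centred functions of different slates are orthogonal, so $\operatorname{Var}\ell(u)\ge m^{-2}\sum_s\operatorname{Var}\ell(u^{(s)})$. All these updates have the same mean. Therefore

$$m\,\mathbb E[\ell(u)^2]\ge\frac1m\sum_s\mathbb E[\ell(u^{(s)})^2].$$

By convexity, the right side is at least the corresponding second moment for the one-rollout baseline $\frac1m\sum_s\beta_{i,s}$. Apply this to each coordinate and to $U$, and average over $H$. ∎

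### A.2 Proof of Theorem 1

It suffices to prove the bound for a fixed prompt. The general case follows by averaging over $H$ and applying Cauchy–Schwarz.

*Step 1: symmetrize.* By Lemma 1, assume $X_i=G-\beta_i$. Both noises are convex in $(\beta_i)$ and invariant under relabelling the agents. Averaging over relabellings, we may assume $\beta_i=b(N_{-i})$. Here $N$ counts the votes equal to $1$, and $N_{-i}$ omits agent $i$.

Write $G=f(N)$, $\bar p=1-p$ and $s=\sqrt{Kp\bar p}$. Let $P$ and $w$ be the mass functions of $N$ and $N_{-1}$, with $w(-1)=w(K)=0$. Set $b(-1)=b(K)=0$. On $\{N=n\}$, agents voting $1$ and $-1$ receive, respectively,

$$a_n=f(n)-b(n-1),\qquad c_n=f(n)-b(n).$$

Let $Z=K^{-1/2}\sum_i\Psi_i$, so $\mathbb E Z^2=1$. Since $nP(n)=Kp\,w(n-1)$ and $(K-n)P(n)=K\bar p\,w(n)$,

$$P(n)U(n)=s\bigl[w(n-1)a_n-w(n)c_n\bigr],\qquad P(n)Z(n)=s\bigl[w(n-1)-w(n)\bigr]. \tag{2}$$

For $1\le n\le K-1$, put $\ell_n=\bar p\,n\,w(n)=s^2w(n-1)w(n)/P(n)$. Because $a_n-c_n=b(n)-b(n-1)$, equation (2) gives

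$$\ell_n\bigl(b(n)-b(n-1)\bigr)=s\,w(n-1)\bigl(U(n)-Z(n)a_n\bigr)=s\,w(n)\bigl(U(n)-Z(n)c_n\bigr). \tag{3}$$

*Step 2: an isoperimetric inequality.* Let $k,k'$ be independent with law $w$. We claim that every function $g$ satisfies

$$\mathbb E|g(k)-g(k')|\le\frac4s\sum_{n=1}^{K-1}\ell_n\,|g(n)-g(n-1)|. \tag{4}$$

For $|t|\le\pi$ we have $|\bar p+pe^{\mathrm it}|^{K-1}\le e^{-s^2t^2/\pi^2}$. Fourier inversion then gives $\max w\le\sqrt\pi/(2s)\le1/s$.

Let $\tau_n=\mathbb P(k\ge n)$. Adding an independent uniform variable on $[-\frac12,\frac12]$ to $k$ produces a density bounded by $1/s$. Hence

$$\mathbb E[k\mid k\ge n]\ge n-\tfrac12+\tfrac{s\tau_n}2,\qquad \mathbb E[k\mid k<n]\le n-\tfrac12-\tfrac{s(1-\tau_n)}2.$$

It follows that $\operatorname{Cov}(k,\mathbf 1\{k\ge n\})\ge\tau_n(1-\tau_n)s/2$. This covariance equals $\ell_n$, as one sees by summing

$$(j-(K-1)p)\,w(j)=\bar p\,j\,w(j)-\bar p\,(j+1)\,w(j+1)$$

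over $j\ge n$. The edge from $n-1$ to $n$ separates $k$ and $k'$ with probability $2\tau_n(1-\tau_n)\le4\ell_n/s$. The triangle inequality now gives (4).

*Step 3: the chain rule.* Let $\Phi(x)=2x-x|x|$ on $[-1,1]$ and $\Phi(x)=\operatorname{sign}x$ elsewhere. For either $y\in\{-1,1\}$,

$$\Phi(y)=y,\qquad 0\le\Phi'(x)\le2\min\{1,|y-x|\}.$$

Take $g=\Phi\circ b$ and $y=f(n)$, and write $\langle x\rangle=\min\{1,|x|\}$. Then

$$|g(n)-g(n-1)|\le2\,|b(n)-b(n-1)|\,\bigl(\langle a_n\rangle+\langle c_n\rangle\bigr).$$

Insert this in (4). Use the first form of (3) for the term with $a_n$ and the second for the term with $c_n$. Since $\mathbb P(N=n,A_1=1)=p\,w(n-1)$ and $\mathbb P(N=n,A_1=-1)=\bar p\,w(n)$, we obtain

$$\mathbb E|g(k)-g(k')|\le\frac8{p_*}\,\mathbb E\bigl[|U-ZX_1|\,\langle X_1\rangle\bigr]\le\frac8{p_*}\bigl(\sqrt\rho+1\bigr)\|X_1\|_2 .$$

The last step uses $|U-ZX_1|\langle X_1\rangle\le(|U|+|Z|)|X_1|$ and Cauchy–Schwarz.

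*Step 4: compare with the reward.* We have $|G-g(N_{-1})|=|\Phi(G)-\Phi(b(N_{-1}))|\le2|X_1|$. Let $G'$ be an independent copy of $G$. Since $G$ takes the values $\pm1$,

$$\operatorname{Var}G=\mathbb E|G-G'|\le\mathbb E|g(k)-g(k')|+4\|X_1\|_2\le\frac{10}{p_*}\bigl(1+\sqrt\rho\bigr)\|X_1\|_2 .$$

Finally, $\Psi_1^2\ge p_*$, so $\|X_1\|_2^2\le\kappa/p_*$. ∎

### A.3 Proof of Proposition 1

By Lemma 1, assume $X_i=G-\beta_i$. The functions $\Psi_R$ form an orthonormal basis. The mean of $u_i$ given $A_{-i}$ is $\sum_{R\not\ni i}f_{|R|+1}\Psi_R$, whatever the baseline. Thus

$$u_i=\sum_{R\not\ni i}f_{|R|+1}\Psi_R+\sum_{R\ni i}y_{i,R}\Psi_R .$$

The coefficients $y_{i,R}$ are free, because $\Psi_i\beta_i$ ranges over the span of $\{\Psi_R:R\ni i\}$. Put $e_k=(K-k)f_{k+1}$, with $f_{K+1}=0$. Parseval's identity gives

$$K\rho=\sum_R\Bigl(e_{|R|}+\sum_{i\in R}y_{i,R}\Bigr)^2,\qquad K\kappa=\sum_ddW_d+\sum_R\sum_{i\in R}y_{i,R}^2. \tag{5}$$

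The minimization separates over $R$. For $|R|=k$, the minimum of $(e_k+\sum_iy_{i,R})^2+\lambda\sum_iy_{i,R}^2$ is $\lambda e_k^2/(\lambda+k)$, attained at

$$y_{i,R}=-\frac{e_k}{\lambda+k}. \tag{6}$$

With $d=k+1$, we have $\binom Kke_k^2=(K-d+1)\,dW_d$. Hence

$$K\min(\rho+\lambda\kappa)=\lambda\sum_{d\ge1}dW_d\Bigl(\frac{K-d+1}{\lambda+d-1}+1\Bigr),$$

which is (1). At $\lambda=1$, use $\sum_{d\ge1}W_d=\operatorname{Var}G$. ∎

### A.4 Proof of Theorem 2

*Step 1: the lower bound.* Symmetrize as in Appendix A.2 and keep its notation, so $s=\sqrt K/2$. Let $n_0=(K+1)/2$, and let $I=w(n_0-1)$ be the probability that an agent is pivotal. Then $\|\nabla J\|=\sqrt K\,I$, and Wallis' inequality gives $KI^2\ge2/\pi$.

Let $\bar X=\frac1K\sum_iX_i$, so that $\mathbb E\bar X^2\le\kappa$. On $\{N=n\}$,

$$\bar X(n)=\frac{w(n-1)a_n+w(n)c_n}{w(n-1)+w(n)}.$$

By (2),

$$P(n)U(n)\bar X(n)=s\,\frac{w(n-1)^2a_n^2-w(n)^2c_n^2}{w(n-1)+w(n)}.$$

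For $n\ge n_0$ we have $w(n-1)\ge w(n)$, so the right side is at least $\frac s2[w(n-1)a_n^2-w(n)c_n^2]$. Also $c_n=a_{n+1}$ for $n_0\le n<K$. The sum over $n\ge n_0$ therefore telescopes:

$$\mathbb E[U\bar X;\,G=1]\ge\tfrac s2\,I\,a_{n_0}^2 .$$

For $n<n_0$ we have $w(n-1)\le w(n)$, and the same argument gives $-\mathbb E[U\bar X;\,G=-1]\ge\frac s2\,I\,c_{n_0-1}^2$. Since $a_{n_0}-c_{n_0-1}=2$, the two squares sum to at least $2$. By Cauchy–Schwarz,

$$\sqrt{\kappa\rho}\ge\mathbb E[GU\bar X]\ge sI=\tfrac12\|\nabla J\|.$$

*Step 2: the minimizers.* Here $\Psi_i=A_i$ and $\sum_{R\not\ni i}f_{|R|+1}\Psi_R=\mathbf 1\{V-A_i=0\}$. Multiplying this function by $V-A_i$ gives zero. The coefficient of a set of size $j$ in the product therefore vanishes:

$$jf_j+(K-1-j)f_{j+2}=0,\qquad 0\le j\le K-1.$$

Equivalently, $e_{j+1}=-jf_j$.

Let $R\not\ni i$ have size $j$. Since $A_i^2=1$, the coefficient of $\Psi_R$ in $\beta_i$ is $f_j-y_{i,R\cup\{i\}}$. At the minimizer (6), this equals

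$$f_j-\frac{jf_j}{\lambda+j+1}=f_j\,\frac{\lambda+1}{\lambda+j+1}=f_j\,\mathbb P(R\subseteq S).$$

As $q^{\rm ret}(S)=\sum_{R\subseteq S}f_{|R|}\Psi_R$, the minimizer is $\beta_i^\lambda$. This proves (ii).

The same calculation shows that $\beta_i^0$ satisfies (6) with $\lambda=0$. Then every nonconstant coefficient of $U$ vanishes, so $U=\mathbb EU=\|\nabla J\|$. By (5), its agent noise is

$$\kappa=\frac{W_1}K+\sum_{d\ge2}\frac d{d-1}W_d. \tag{7}$$

*Step 3: the limits.* For each fixed $d$, as $K\to\infty$, $W_d$ tends to the coefficient $\omega_d$ of $t^d$ in $\frac2\pi\arcsin t$ [15, Section 5.3]. Both sequences are nonnegative and sum to one, so the convergence holds in $\ell^1$. For fixed $\lambda$, the weights in (1) and (7) are bounded uniformly in $d$ and $K$. Since $\sum_dd\,\omega_dt^{d-1}=\frac2\pi(1-t^2)^{-1/2}$, expression (7) tends to

$$\frac2\pi\int_0^1\frac{(1-t^2)^{-1/2}-1}{t}\,dt=\frac{2\ln2}\pi .$$

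This completes (iii). Likewise, (1) tends to

$$\Lambda(\lambda)=\frac{2\lambda}\pi\int_0^1\frac{t^{\lambda-1}}{\sqrt{1-t^2}}\,dt=\frac{2\,\Gamma(1+\lambda/2)}{\sqrt\pi\,\Gamma((1+\lambda)/2)}.$$

Since $\kappa\rho\le(\rho+\lambda\kappa)^2/(4\lambda)$, we have $\limsup_K\inf\kappa\rho\le\Lambda(\lambda)^2/(4\lambda)$. As $\lambda\to\infty$, $\Lambda(\lambda)\sim\sqrt{2\lambda/\pi}$, so this bound tends to $1/(2\pi)$. This completes (i). ∎

### A.5 Proof of Theorem 3

**Part (i).** Negating all votes and parameters exchanges the two values of $\sigma$, so assume $\sigma=1$. At step $t$ define

$$M_t=\frac1{\sqrt K}\sum_i\theta_{i,t},\qquad \mu_t=\frac1{\sqrt K}\sum_i\tanh\theta_{i,t},\qquad v_t=1-\frac1K\sum_i\tanh^2\theta_{i,t}.$$

Given the past, $Z_t=V_t/\sqrt K$ has mean $\mu_t$ and variance $v_t\le1$. The update gives $M_{t+1}=M_t+\eta G_t(Z_t-\mu_t)$.

*Step 1: the drift.* Let $\varphi(z)=\mathbb E\operatorname{sign}(\sqrt Kz-Q)$. This function is nondecreasing, and it equals $\operatorname{sign}z$ for $|z|>2$ because $2r\le2\sqrt K$. Erratic prompts have mean reward zero for all votes. Hence, conditionally on the past,

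$$d_t:=\mathbb E[G_t(Z_t-\mu_t)]=(1-\gamma)\operatorname{Cov}(\varphi(Z_t),Z_t)\ge4\,\mathbb P(Z_t>2)\,\mathbb P(Z_t<-2).$$

The inequality follows by writing the covariance as $\frac12\mathbb E[(\varphi(Z_t)-\varphi(Z_t'))(Z_t-Z_t')]$ for an independent copy $Z_t'$.

Fix $L>2$ with $2/(L-2)^2\le\delta/2$. By the Berry–Esseen theorem, there is $c=c(L)>0$ such that, for all large $K$,

$$d_t\ge c\quad\text{whenever }|\mu_t|\le L+4\text{ and }v_t\ge\tfrac12.$$

For $\eta\le1$, set $T=\lceil(L+2)/(c\eta)\rceil$ and $\varepsilon=\eta^2T$. Then $T\le C/\eta$ and $\varepsilon\le C\eta$, where $C$ depends only on $L$.

*Step 2: a good event.* Let $B_t=\eta\sum_{j<t}d_j$, which is nonnegative and nondecreasing. Let $\mathcal E$ be the event that, for all $t\le T$,

$$|M_t-B_t|\le1,\qquad|\mu_t-M_t|\le1,\qquad v_t\ge\tfrac12 .$$

Suppose $\mathcal E$ holds and $B_T<L+2$. Then $|\mu_t|\le L+4$ throughout, so $B_T\ge c\eta T\ge L+2$, a contradiction. Thus $\mu_T\ge L$ on $\mathcal E$, and Chebyshev's inequality gives

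$$J(\theta_T)\ge J^\star-\frac2{(L-2)^2}\ge J^\star-\frac\delta2.$$

Since $J\ge J^\star-2$ always, it remains to show $\mathbb P(\mathcal E^c)\le\delta/4$.

*Step 3: decouple the agents.* The process $M_t-B_t$ is a martingale whose second moment at time $T$ is at most $\varepsilon$. By Doob's inequality, the first condition in $\mathcal E$ fails with probability at most $\varepsilon$.

For the other two conditions, generate all votes from independent uniform variables. For each fixed $g\in\{-1,1\}^T$, let $\theta^g$ be the trajectory obtained from these variables when the rewards are replaced by $g$. The true trajectory is one of these $2^T$ trajectories.

For fixed $g$, the processes $(\theta^g_{i,t})_t$ are i.i.d. across agents, and their law is symmetric and does not depend on $K$ or $\gamma$. Each is a martingale whose increments lie, conditionally, in an interval of length $2\eta$. So $\vartheta=\theta^g_{i,t}$ has $\mathbb E\vartheta^2\le\varepsilon$. Azuma–Hoeffding gives $\mathbb P(|\vartheta|>x)\le2e^{-x^2/(2\varepsilon)}$, and hence $\mathbb E\vartheta^6\le96\varepsilon^3$.

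Since $|\tanh x-x|\le|x|^3/3$, the variable $\tanh\vartheta-\vartheta$ has mean zero and variance at most $11\varepsilon^3$. By the central limit theorem,

$$\limsup_{K\to\infty}\mathbb P\bigl(|\mu^g_t-M^g_t|>1\bigr)\le2e^{-1/(22\varepsilon^3)}.$$

By the law of large numbers, $\mathbb P(v_t^g<1-2\varepsilon)\to0$. For $\varepsilon\le1/4$, a union bound over $g$ and $t$ gives

$$\limsup_{K\to\infty}\ \sup_\gamma\ \mathbb P(\mathcal E^c)\le\varepsilon+2^{T+1}(T+1)\,e^{-1/(22\varepsilon^3)}.$$

The right side tends to zero as $\eta\to0$, because $T\le C/\eta$ and $\varepsilon\le C\eta$. Choose $\eta$ to make it less than $\delta/4$, and then choose $K_0$.

**Part (ii).**

*Step 1: one rollout.* Fix the votes. Every $D_i$ is one of the two coordinates of

$$O=\tfrac\sigma2\bigl(F(V)-F(V-2),\ F(V+2)-F(V)\bigr),$$

so we may reveal $O$ to the learner. Let $n=2r+1$ be the number of possible quorums. Then $n^2>K$ and $\kappa_\star\le\gamma/2+1/n$.

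On an erratic prompt, the law of $O$ does not depend on $\sigma$, and each of the four values $(\pm1,0),(0,\pm1)$ has probability $1/8$. On a quorum prompt, $O=(\sigma,0)$ if $Q=V-1$, $O=(0,\sigma)$ if $Q=V+1$, and $O=(0,0)$ otherwise.

The laws $P_+$ and $P_-$ of $O$ therefore differ only at those four values. At each, their masses are $\gamma/8$ and $\gamma/8+a$ in some order, with $0\le a\le1/n$. For $a>0$,

$$\Bigl(\sqrt{\gamma/8+a}-\sqrt{\gamma/8}\Bigr)^2\le\frac{a^2}{a+\gamma/2}\le\frac1{n^2(1/n+\gamma/2)}\le\frac1{\kappa_\star K}.$$

So the Hellinger affinity $\sum_o\sqrt{P_+(o)P_-(o)}$ is at least $1-2/(\kappa_\star K)$, whatever the votes.

*Step 2: adaptive rollouts.* Given its past observations, the learner chooses votes by the same rule under both values of $\sigma$. Summing out the rollouts from last to first shows that the two transcript laws have affinity $\alpha\ge1-2T/(\kappa_\star K)$. Their total variation distance is at most

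$$\sqrt{1-\alpha^2}\le\sqrt{2(1-\alpha)}\le2\sqrt{T/(\kappa_\star K)}.$$

The two objectives satisfy $J_-=-J_+$ and $|J_+|\le1$. Hence

$$\tfrac12\bigl(\mathbb E_+J_++\mathbb E_-J_-\bigr)=\tfrac12\bigl(\mathbb E_+J_+-\mathbb E_-J_+\bigr)$$

is at most this distance. The claimed bound therefore holds for at least one $\sigma$.

**Part (iii).** Run $T$ rollouts at $\theta=0$. Each agent then votes deterministically according to the sign of its average $D_i$. The mean of $\sigma D_i$ is

$$(1-\gamma)\,\mathbb P(V-A_i=Q)=(1-\gamma)\,\frac{\mathbb P(|V-A_i|\le2r)}{2r+1}\ge\frac{c_0}{\sqrt K}$$

for an absolute constant $c_0>0$, and its variance is at most $\kappa_\star$. By Chebyshev's inequality, each agent errs with probability at most $\kappa_\star K/(c_0^2T)$. By Markov's inequality, more than a quarter of the agents err with probability at most $4\kappa_\star K/(c_0^2T)$. Otherwise $\sigma V\ge K/2>2r$, and $J=J^\star$. Taking $T=\lceil8\kappa_\star K/(c_0^2\delta)\rceil$ proves the claim. ∎
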